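# The Large Deviation Rate Function of a Wide Gaussian Neural Network Determines Its Architecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the rate function in the functional large deviation principle for wide multi-layer perceptrons with Gaussian weights is a complete invariant of the architecture. It determines the depth, the relative width of each layer and each activation function, up to the rescalings and reflections that preserve the law of the network. The activations are arbitrary non-affine Lipschitz functions, smooth or not, and it is enough to observe one output on a spherical cap. Forty input dimensions suffice at every depth, except for trigonometric activations, where we need a dimension of the order of the square root of the depth. The proof expands the rate function over trees and isolates single layers by differential operators in the inner products of the inputs.

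## 1. Introduction

The typical behaviour of a wide random neural network retains little of its architecture. On normalized inputs, the Gaussian limit [Nea96] is described by one function of one variable. This function does not depend on the relative widths of the layers or on the signs of the Hermite coefficients of the activations. It can always be reproduced with a single hidden layer and a square-integrable activation [DFS16, SAD22].

Rare events are described by a richer object. Macci, Pacchiarotti, Papagiannouli, Torrisi and Trevisan [MPPTT26] proved a large deviation principle (LDP) for the whole output process of a multi-layer perceptron (MLP), in which each layer has its own Lipschitz activation and its own relative width. Their rate function is built from a chain of Legendre transforms and infima, and each infimum could discard information. We ask when two architectures have the same rate function. For non-affine activations and large enough input dimension, we show that this happens only for trivial reasons.

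### 1.1. Main result and outline of its proof

An *architecture* with $H\ge1$ hidden layers is a list $A=(\sigma_\ell,\beta_\ell)_{\ell=1}^H$ of Lipschitz activations and relative widths $\beta_\ell=\lim_n n_\ell/n\in(0,\infty)$. We write $I^A_{\mathcal X}$ for the rate function of the rescaled scalar output on a compact set $\mathcal X\subseteq\mathbb R^d$; see Section 2 for the definitions.

Two architectures $A,\tilde A$ are *equivalent* if $H=\tilde H$ and, for some $c_0,\dots,c_H>0$ with $c_0=c_H=1$ and some choice of signs,
$$\tilde\beta_\ell=\beta_\ell,\qquad \tilde\sigma_\ell(t)=\pm c_\ell\,\sigma_\ell(\pm t/c_{\ell-1}),\qquad \ell=1,\dots,H.$$
Gaussian weights are symmetric, so equivalent architectures have the same output law at every choice of widths.

An activation is *trigonometric* if it is an affine function plus a finite linear combination of functions $\cos\omega t$ and $\sin\omega t$. None of ReLU, leaky ReLU, tanh, sigmoid, softplus and GELU is trigonometric.

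**Theorem 1.1.** *Let $A,\tilde A$ be architectures with no affine activation. Set*
$$k=\begin{cases}40&\text{if none of their activations is trigonometric,}\\ 40\big\lceil\sqrt{\max\{H,\tilde H\}}\,\big\rceil+8&\text{otherwise.}\end{cases}$$
*Let $d\ge k$, and let $\mathcal X\subseteq\mathbb R^d$ be a compact set containing a non-empty relatively open subset of a sphere of positive radius centred at the origin. The following are equivalent.*

1. *$I^A_{\mathcal X}=I^{\tilde A}_{\mathcal X}$.*
2. *For every set $\mathcal X_0\subseteq\mathcal X$ of $k$ linearly independent inputs, $I^A_{\mathcal X_0}$ and $I^{\tilde A}_{\mathcal X_0}$ have the same Taylor polynomial of degree $k$ at $0$.*
3. *$A$ and $\tilde A$ are equivalent.*

The Taylor polynomials exist by Lemma 3.1. The theorem applies to every compact set with non-empty interior and, by projection on one coordinate, to any number of outputs. Remark 2.2 shows that it fails for affine activations, for $d=1$, and for infinite relative widths. Example 3.2 gives two inequivalent architectures whose rate functions agree up to an error of order six, so the limiting kernel and the first non-Gaussian correction do not suffice.

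In [PTZ26], the prediction of a wide Bayesian network with tempered quadratic loss and labels $y$ on $\mathcal X_0$ is obtained by minimizing $I^A_{\mathcal X_0}(z)+\frac12|z-y|^2$. Theorem 1.1 implies that inequivalent architectures define different learning rules.

**Corollary 1.2.** *In the setting of Theorem 1.1, let $A,\tilde A$ be inequivalent. There is a set $\mathcal X_0\subseteq\mathcal X$ of $k$ inputs with the following properties.*

1. *For some ball in $\mathbb R^{\mathcal X_0}$, the probabilities that the two rescaled outputs lie in the ball decay at different exponential rates.*
2. *For some arbitrarily small label vectors $y$, the two predictions are unique and different.*

The proof of Theorem 1.1 has three parts.

(i) In Section 3 we expand the Legendre transform of the rate function over trees. Differentiating along a well-connected graph of inner products removes all trees except the stars, and each star belongs to one layer.

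(ii) In Section 4 we separate the layers. Gaussian integrals satisfy a system of second order equations in the covariance, and each layer satisfies this system in its own coordinates. We construct an operator that annihilates all layers but one.

(iii) In Section 5 the stars give the depth, the widths and the activations up to additive constants. The constants are then read from trees joining two consecutive layers.

### 1.2. Relation to the literature

LDPs for wide Gaussian networks were obtained in [MPT24, Vog24, ABH25, MPPTT26]. These works pass from the architecture to the rate function. We know of no published result in the opposite direction.

For the limiting kernel, the inverse problem was solved by Simon, Anand and DeWeese [SAD22], building on [DFS16], and its solution is highly non-unique. The design of architectures with prescribed non-Gaussian corrections is studied in [DHMSS24]. The identifiability theorems of [Sus92, Fef94, VB21] concern a different problem: they recover deterministic weights from the realized function when the activation is known.

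Recursions and diagrams for finite-width corrections appear in [Yai20, DG20, Han22]. Our Lemma 3.3 is an instance of the classical tree expansion of a Legendre transform, and we claim no novelty for it. Removing the terms of a functional equation one at a time by commuting operators is familiar from proofs of the Darmois–Skitovich theorem. The dimension count in Lemma 4.1 refines the usual proof of the Ore condition for differential operators.

### 1.3. Perspectives

We have not optimized the number $40$. We do not know the least input dimension for which the theorem holds, or whether it must depend on the depth for trigonometric activations. The classification in the presence of affine layers, or of layers with $\beta_\ell=\infty$, remains open. Our argument uses analytic continuation and gives no stability estimate.

## 2. Notation and basic facts

### 2.1. General notation

Analytic means real analytic, and $N$ denotes a standard real Gaussian variable. For a finite set $S$, let $\mathcal P_S$ be the set of positive definite matrices indexed by $S$. Let $\Omega_S\subseteq\mathcal P_S$ consist of those with unit diagonal, and $\Omega_S^+\subseteq\Omega_S$ of those with positive entries. All three sets are convex. We use one coordinate $q_{ij}$ for each unordered pair of possibly equal indices, and write $q|_{S'}$ for a principal submatrix.

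An *edge* is a two-element subset of $S$. A *matching* is a set of disjoint edges, and a *pairing* is a matching that covers $S$. A graph is *3-connected* if it stays connected after the deletion of at most two vertices.

### 2.2. Gaussian integrals

For a tempered distribution $\phi$ on $\mathbb R^S$ and $t\in\mathcal P_S$, let $G[\phi](t)$ be the action of $\phi$ on the density of $\mathcal N(0,t)$. This is analytic in $t$, and the identities of Plackett and Price [Pla54, Pri58] read
$$\frac{\partial}{\partial t_{ij}}G[\phi]=G[\partial_i\partial_j\phi]\quad(i\ne j),\qquad \frac{\partial}{\partial t_{ii}}G[\phi]=\tfrac12G[\partial_i^2\phi].\tag{2.1}$$
We put $\sigma^{\otimes S}(y)=\prod_{i\in S}\sigma(y_i)$. We say that $\phi$ *omits* $i$ if it does not depend on $y_i$.

The Hermite coefficients of $\sigma$ are $a_p(\sigma)=G[\sigma^{(p)}](1)$, $p\ge0$. They determine $\sigma$. A non-affine Lipschitz function is not a polynomial, so infinitely many of its coefficients are non-zero.

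If a Lipschitz function solves a non-trivial linear differential equation with constant coefficients, then its derivative is a bounded exponential polynomial, and the function is trigonometric. Hence the distributional derivatives $\sigma,\sigma',\sigma'',\dots$ of a non-trigonometric activation are linearly independent.

### 2.3. Neural networks

Let $n_0=d$, $n_{H+1}=1$ and $n_\ell/n\to\beta_\ell$ for $1\le \ell\le H$. The network is
$$f^{(1)}(x)=W^{(1)}x,\qquad f^{(\ell+1)}(x)=W^{(\ell+1)}\sigma_\ell(f^{(\ell)}(x)),\quad \ell=1,\dots,H.$$
All weights are independent, and the entries of $W^{(\ell)}\in\mathbb R^{n_\ell\times n_{\ell-1}}$ have law $\mathcal N(0,1/n_{\ell-1})$. As in [MPPTT26], there are no biases.

For $g\sim\mathcal N(0,q)$ put
$$Y^{\ell}=\sigma_\ell(g)\sigma_\ell(g)^\top,\qquad \Phi_\ell(q)=\mathbb E[Y^\ell].$$
If $\sigma_\ell$ is not constant and $q\in\mathcal P_S$, the support of $\sigma_\ell(g)$ has non-empty interior. Thus $\Phi_\ell$ maps $\mathcal P_S$ into itself. The entry $\Phi_\ell(q)_{ij}$ depends only on $q|_{\{i,j\}}$.

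Call an architecture *normalized* if $\mathbb E[\sigma_\ell(N)^2]=1$ for $\ell<H$. Every architecture without affine activations is equivalent to a normalized one. For such a normalized architecture define, on $[0,1]$,
$$\varphi_\ell(t)=\sum_{p\ge0}\frac{a_p(\sigma_\ell)^2}{p!}t^p,\qquad K_0=\mathrm{id},\qquad K_\ell=\varphi_\ell\circ K_{\ell-1}.$$
By Mehler's formula, $\Phi_\ell\circ\dots\circ\Phi_1(\rho)=K_\ell(\rho)$ for $\rho\in\Omega_S^+$, where $K_\ell$ acts entrywise. Moreover $K_\ell(1)=1$ for $\ell<H$.

On $(0,1)$ we have $\varphi_\ell',\varphi_\ell''>0$, and therefore
$$\frac{K_\ell''}{K_\ell'}=\frac{\varphi_\ell''}{\varphi_\ell'}(K_{\ell-1})\,K_{\ell-1}'+\frac{K_{\ell-1}''}{K_{\ell-1}'}>\frac{K_{\ell-1}''}{K_{\ell-1}'}.\tag{2.2}$$
Two functions with positive derivative are *similar* if one is an affine function of the other, that is, if they have the same ratio $K''/K'$. By (2.2), no two of the $K_\ell$ are similar. Finally, set
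$$\chi_\ell=K_H'/K_\ell'=(\varphi_H\circ\dots\circ\varphi_{\ell+1})'\circ K_\ell .$$
Then $\chi_H=1$, and $\chi_\ell'>0$ on $(0,1)$ for $\ell<H$.

### 2.4. Large deviations

For symmetric $\theta$ and positive semidefinite $q,v$, let
$$\Lambda_\ell(\theta|q)=\log\mathbb E\big[e^{\operatorname{tr}(\theta Y^\ell)}\big],\qquad J_\ell(v|q)=\sup_\theta\{\operatorname{tr}(\theta v)-\Lambda_\ell(\theta|q)\}.$$
The only zero of $J_\ell(\cdot|q)$ is $\Phi_\ell(q)$. Write $\|z\|_q$ for the Cameron–Martin norm of $\mathcal N(0,q)$, so that $\|z\|_q^2=z^\top q^{-1}z$ for invertible $q$. We use the following results from [MPPTT26, Theorem 1.1, Lemma 4.1, Proposition 4.2].

**Theorem 2.1.** *For every compact $\mathcal X\subseteq\mathbb R^d$, the sequence $f^{(H+1)}/\sqrt n$ satisfies the LDP in $C(\mathcal X)$ with speed $n$ and a rate function $I^A_{\mathcal X}$ with compact sub-level sets. For a finite set $\mathcal X_0=\{x_i\}_{i\in S}$, with $q_0=(x_i\cdot x_j/d)_{i,j}$,*
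$$I^A_{\mathcal X_0}(z)=\inf_{q_1,\dots,q_H}\Big\{\tfrac12\|z\|_{q_H}^2+\sum_{\ell=1}^H\beta_\ell J_\ell(q_\ell|q_{\ell-1})\Big\}.\tag{2.3}$$
*Each $J_\ell$ is jointly lower semicontinuous, and $\bigcup_{q\in\mathsf K}\{J_\ell(\cdot|q)\le c\}$ is compact for every compact $\mathsf K$ and $c<\infty$.*

By the contraction principle and uniqueness of rate functions, $I^A_{\mathcal X}$ determines $I^A_{\mathcal X_0}$ for every finite $\mathcal X_0\subseteq\mathcal X$.

**Remark 2.2.** Let $H=2$ with both activations equal to the identity. The output is then a Gaussian linear function multiplied by the square root of a product of two independent normalized chi-square variables, with $n_1$ and $n_2$ degrees of freedom. Its law is symmetric in $(n_1,n_2)$. The same symmetry holds for $d=1$ and $\sigma_1=\sigma_2=|\cdot|$. In both cases the order of the widths cannot be recovered. If one allows $\beta_\ell=\infty$ for all $\ell$, the rate function is that of the Gaussian limit.

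## 3. Expansion of the rate function

From now on no activation is affine. Starting from $\Psi_{H+1}(\lambda,q)=\frac12\lambda^\top q\lambda$, define for $q\in\mathcal P_S$ and small $\lambda\in\mathbb R^S$
$$\Psi_\ell(\lambda,q)=\max_{v\text{ near }\Phi_\ell(q)}\big\{\Psi_{\ell+1}(\lambda,v)-\beta_\ell J_\ell(v|q)\big\}.\tag{3.1}$$

**Lemma 3.1.** *Each $\Psi_\ell$ is well defined and analytic near $\{0\}\times\mathcal P_S$, is even in $\lambda$, and vanishes at $\lambda=0$. If the inputs in $\mathcal X_0$ are linearly independent, then $I^A_{\mathcal X_0}$ is analytic near $0$ with positive definite Hessian, and its local Legendre transform is $\Psi_1(\cdot,q_0)$. In particular, the Taylor polynomials of these two functions, of any given degree at least two, determine each other.*

*Proof.* We have $|Y^\ell|\le c(1+|g|^2)$. Writing the expectation as an integral against the Gaussian density, we see that $\Lambda_\ell$ is analytic near $\{0\}\times\mathcal P_S$. Its Hessian at $\theta=0$ is the covariance of $Y^\ell$. This is non-degenerate, because a non-zero quadratic form cannot be constant on the support of $\sigma_\ell(g)$.

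By the implicit function theorem and convexity, $J_\ell$ is analytic near each point $(\Phi_\ell(q),q)$, with positive definite Hessian in $v$. At $\lambda=0$ the maximum in (3.1) is therefore non-degenerate, and the first assertion follows by downward induction on $\ell$.

Let $\mathcal J(q_1,\dots,q_H)$ be the sum in (2.3). It has compact sub-level sets, and its only zero $\mathbf q^\circ$ is given by $q_\ell=\Phi_\ell(q_{\ell-1})$. Hence $\mathcal J$ is bounded away from zero outside any neighbourhood of $\mathbf q^\circ$. In the coordinates $q_\ell-\Phi_\ell(q_{\ell-1})$, its Hessian at $\mathbf q^\circ$ is block diagonal and positive definite.

Since $I^A_{\mathcal X_0}(z)\le\frac12\|z\|^2_{q_H^\circ}$, for small $z$ the infimum in (2.3) is attained at the unique critical point near $\mathbf q^\circ$. Thus $I^A_{\mathcal X_0}$ is analytic near $0$, with Hessian $(q_H^\circ)^{-1}$ at $0$. Its local Legendre transform is the critical value of $\lambda\cdot z-\frac12\|z\|^2_{q_H}-\mathcal J$ near $(0,\mathbf q^\circ)$. Eliminating $z,q_H,\dots,q_1$ in this order gives (3.1). The last assertion holds because the gradients of the two functions are inverse maps. ∎

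**Example 3.2.** Let $H=2$, take the same widths in both architectures, and set
$$\sigma_1(t)=\max\{t,0\},\qquad\tilde\sigma_1=\sigma_1-\sqrt{2/\pi},\qquad\sigma_2(t)=\tilde\sigma_2(t)=\cos(t+\pi/4).$$
These architectures are inequivalent, since $\sigma_1(0)=0\ne\tilde\sigma_1(0)$. Consider linearly independent inputs with $|x_i|^2=d$. As $\sqrt{2/\pi}=2\mathbb E[\sigma_1(N)]$, the matrix $v=\Phi_1(q_0)$ is the same for both architectures. So is $\Psi_2$. Expanding (3.1) gives
$$\Psi_1(\lambda,q_0)=\Psi_2(\lambda,v)+\frac1{8\beta_1}\operatorname{Var}\Big(\sum_{i,j}\lambda_i\lambda_j\,\nabla\Phi_2(v)_{ij}\cdot Y^1\Big)+O(|\lambda|^6).$$
Here $\Phi_2(v)_{ij}=\frac12e^{-(v_{ii}+v_{jj}-2v_{ij})/2}$, so
$$\nabla\Phi_2(v)_{ij}\cdot Y^1=-\tfrac12\Phi_2(v)_{ij}\,(\sigma_1(g_i)-\sigma_1(g_j))^2.$$
This does not change when a constant is added to $\sigma_1$. Hence $I^A_{\mathcal X_0}(z)-I^{\tilde A}_{\mathcal X_0}(z)=O(|z|^6)$ for all such input sets, in every dimension.

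We shall use only multilinear Taylor coefficients. Let $\kappa_\ell^S(q)$ be the coefficient of $\prod_{i\in S}\lambda_i$ in $\Psi_\ell(\lambda,q)$.

A *tree on $S$* consists of a partition of $S$ into *blocks* of even size, together with a bipartite tree whose nodes are the blocks on one side and unlabelled *junctions* on the other. Every junction has degree at least two. The *value* of the tree at layer $\ell$ is obtained by contracting the following tensors along its edges:

- $\beta_\ell^{1-r}\nabla_\theta^r\Lambda_\ell(0|q)$ at a junction of degree $r$;
- $\nabla^r\kappa_{\ell+1}^{S'}(\Phi_\ell(q))$ at a block $S'$ of degree $r$.

The *trivial* tree has one block and value $\kappa^S_{\ell+1}(\Phi_\ell(q))$. A *star* has one junction, and all its blocks have size two. The next lemma is proved in Appendix A.

**Lemma 3.3.** *The coefficient $\kappa_\ell^S$ is the sum of the values at layer $\ell$ of all trees on $S$.*

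By induction, $\kappa^S_\ell$ depends only on $q|_S$ when $S$ is part of a larger index set. Also $\kappa_\ell^{\{i,j\}}=(\Phi_H\circ\dots\circ\Phi_\ell)_{ij}$.

Removing a junction of degree $r$ from a tree leaves subtrees on sets $S_1,\dots,S_r$ of even size. Accordingly, the value of the tree is a sum of terms
$$\beta_\ell^{1-r}\operatorname{cum}\big(Y^\ell_{e_1},\dots,Y^\ell_{e_r}\big)\prod_{\nu=1}^rF_\nu(q|_{S_\nu}).\tag{3.2}$$
Here cum is the joint cumulant, and $e_\nu\subseteq S_\nu$ has one or two elements and labels a matrix entry. The factor $F_\nu$ is the value of the $\nu$-th subtree, with one additional derivative in the entry $e_\nu$ at the block adjacent to the removed junction.

Given a graph $D$ on $S$, call a function on $\mathcal P_S$ *$D$-null* if it is a finite sum of analytic functions, each independent of some entry $q_e$ with $e\in D$. This property is preserved by differentiation and by composition with any $\Phi_\ell$. Define
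$$\Sigma_\ell^S(q)=\beta_\ell^{1-|S|/2}\sum_{\pi}\mathbb E\Big[\prod_{e\in\pi}\nabla\kappa^e_{\ell+1}(\Phi_\ell(q))\cdot Y^\ell\Big],\tag{3.3}$$
where $\pi$ runs over the pairings of $S$.

**Proposition 3.4.** *Let $|S|\ge4$ be even. Suppose that $D$ contains a 3-connected graph whose vertex set misses at most one element of $S$. Then every non-trivial tree that is not a star has $D$-null value. In a star, replacing the cumulant by the expectation of the product changes the value by a $D$-null function. Both statements remain true if a block carries an additional derivative. Consequently, modulo $D$-null functions,*
$$\kappa_\ell^S\equiv\sum_{j=\ell}^H\Sigma_j^S\circ\Phi_{j-1}\circ\dots\circ\Phi_\ell,\tag{3.4}$$
*where the term $j=\ell$ is $\Sigma_\ell^S$.*

*Proof.* If the tree is not a star, then $|S_\nu|\ge4$ for some $\nu$ in (3.2). The sets $S_\nu\setminus e_\nu$ and $S\setminus S_\nu$ each have at least two elements, so both meet the 3-connected graph. That graph stays connected after $e_\nu$ is deleted. Hence some $e\in D$ joins the two sets, and no factor of (3.2) depends on $q_e$.

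For a star, the cumulant minus the expectation of the product is a combination of products of at least two moments. Each resulting term is a function of $q|_{S'}$ times a function of $q|_{S\setminus S'}$, where both sets have at least two elements. Again some edge of $D$ joins them.

Additional derivatives affect neither argument. Finally, (3.4) follows by iterating Lemma 3.3, since $\kappa^S_{H+1}=0$. ∎

We record the form of (3.3). The factor indexed by $e=\{i,j\}$ is a linear combination of $\sigma_\ell(g_i)\sigma_\ell(g_j)$, $\sigma_\ell(g_i)^2$ and $\sigma_\ell(g_j)^2$. Thus $\Sigma^S_\ell$ is a sum of terms
$$\prod_{e\in\pi}w_e(q|_e)\;G[\phi](q).$$
The *principal* terms are those in which every factor contributes its mixed product. In all other terms $\phi$ omits an index. For $\ell=H$ there are only principal terms. For a normalized architecture and $q=K_{\ell-1}(\rho)$, the principal terms add up to
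$$\beta_\ell^{1-|S|/2}\,h_\ell^S(\rho)\,G[\sigma_\ell^{\otimes S}](K_{\ell-1}(\rho)),\qquad h^S_\ell(\rho)=\sum_\pi\prod_{e\in\pi}\chi_\ell(\rho_e).\tag{3.5}$$

## 4. Separation of the layers

Let $A,\tilde A$ be normalized, let $k$ be as in Theorem 1.1, and put $m=k/4$. This is an even integer, at least $10$. Throughout this section we fix a layer $\ell$ of $A$ and write
$$K=K_{\ell-1},\qquad\delta_e=\frac1{K'(\rho_e)}\frac{\partial}{\partial\rho_e}.$$
By (2.1), $\delta_{\{i,j\}}(G[\phi]\circ K)=G[\partial_i\partial_j\phi]\circ K$. For a 4-cycle $C$ with consecutive edges $e_1,\dots,e_4$, it follows that
$$P_C=\delta_{e_1}\delta_{e_3}-\delta_{e_2}\delta_{e_4}\quad\text{annihilates every }G[\phi]\circ K.\tag{4.1}$$

Let $L$ be one of $K_0,\dots,K_{H-1},\tilde K_0,\dots,\tilde K_{\tilde H-1}$, and let $V\subseteq S$. A function on $\Omega_S^+$ has *type $L$ on $V$* if it is a finite sum of products $w\cdot(G[\phi]\circ L)$ in which $w$ is analytic and depends on the entries inside $V$ only through those of some matching. For example, $\Sigma_j^S\circ K_{j-1}$ has type $K_{j-1}$ on every $V$.

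**Lemma 4.1.** *Let $|V|=m-2$. There is a differential operator $Q$ in the variables $\rho_e$, $e\subseteq V$, with analytic coefficients depending only on these variables, that has the following properties.*

1. *If $L$ is not similar to $K$, then $Q$ annihilates all functions of type $L$ on $V$.*
2. *For every $\phi$, we have $Q(G[\phi]\circ K)(\rho)=G[\Pi_\rho(\partial_V)\phi](K(\rho))$. Here $\Pi_\rho(\xi)$ is a polynomial in the products $\xi_i\xi_j$, $i\ne j\in V$, whose coefficients depend only on $\rho|_V$.*
3. *There is $\rho^*\in\Omega_V^+$ such that, with $\Pi=\Pi_{\rho^*}$, $t^*=K(\rho^*)$ and*
$$R_\alpha(\sigma)=G[\partial^\alpha\Pi(\partial)\sigma^{\otimes V}](t^*),$$
*one has $R_\alpha(\sigma_\ell)\neq0$ for multi-indices $\alpha$ whose smallest entry is arbitrarily large.*

*Proof.* Let $L_1,\dots,L_r$ represent the similarity classes to be annihilated, and let $L_0=K$. If $r=0$, take $Q=1$ and go to Step 4.

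**Step 1: one cycle.** Fix a 4-cycle $C$ and abbreviate $\rho_{e_i},\delta_{e_i}$ to $\rho_i,\delta_i$. Up to a non-vanishing factor on the left, the operator (4.1) formed with $L_j$, or with any function similar to it, is
$$P_C^j=\delta_1\delta_3-\omega_j\,\delta_2\delta_4,\qquad\omega_j=\frac{u_j(\rho_2)u_j(\rho_4)}{u_j(\rho_1)u_j(\rho_3)},\qquad u_j=\frac{K'}{L_j'}.$$
The functions $\omega_0=1,\omega_1,\dots,\omega_r$ are distinct, since $\omega_i=\omega_j$ would make $u_i/u_j$ constant.

The complete bipartite graph with parts of sizes $2$ and $6$ is a union of three edge-disjoint 4-cycles. We call such a graph a *triple*. A matching contains at most two of its edges, and so misses one of the three cycles. Operators attached to edge-disjoint cycles commute.

**Step 2: the trigonometric case.** Here $|V|=10s$, with $s=\lceil\sqrt{\max\{H,\tilde H\}}\rceil$. The complete bipartite graph with parts of sizes $4s$ and $6s$ splits into $2s^2\ge r$ triples. Assign a different triple to each $j\ge1$. Let $Q$ be the product of the operators $P_C^j$, over all $j$ and the three cycles of the $j$-th triple. Then (1) and (2) hold, and $\Pi_\rho$ is a monomial multiplied by a product of non-zero analytic functions $1-\omega_j$.

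**Step 3: the non-trigonometric case.** Here $|V|=8$, so there is room for one triple only. Fix one of its cycles $C$. Let $\mathbb F$ be the field of fractions of the analytic functions of $(\rho_1,\dots,\rho_4)\in(0,1)^4$. Let $\mathcal R$ be the ring of differential operators over $\mathbb F$. We claim that there is
$$Q_C\in\bigcap_{j=1}^r\mathcal RP_C^j,\qquad Q_C\notin\mathcal RP_C^0.\tag{4.2}$$

The operators of order at most $\nu$ form a left $\mathbb F$-vector space of dimension $b_\nu=\binom{\nu+4}4$. In this space each $\mathcal RP^j_C$ has codimension $b_\nu-b_{\nu-2}=\nu^3/3+O(\nu^2)$. The intersection over $j\ge1$ therefore has codimension at most $r\nu^3/3+O(\nu^2)$.

The principal symbols $y_1y_3-\omega_jy_2y_4$, $0\le j\le r$, are irreducible and pairwise non-proportional. Their product thus divides the principal symbol of every element of the intersection over $j\ge0$. Counting symbols degree by degree, this smaller intersection has codimension at least
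$$b_\nu-b_{\nu-2r-2}=(r+1)\nu^3/3+O(\nu^2).$$
For large $\nu$ this proves (4.2).

Clear denominators on the left and write $Q_C=\sum_\gamma c_\gamma\delta^\gamma$ with analytic $c_\gamma$. The $\delta_i$ commute and $P_C^0$ has constant coefficients in them. So (4.2) says that $\sum c_\gamma y^\gamma$ is not divisible by $y_1y_3-y_2y_4$. This binomial generates the kernel of the substitution
$$y=(\xi_1\xi_2,\ \xi_2\xi_3,\ \xi_3\xi_4,\ \xi_4\xi_1),$$
because the monomials not divisible by $y_1y_3$ have distinct images. Hence the product $Q$ of the three operators $Q_C$ satisfies (1) and (2), with $\Pi_\rho$ not identically zero.

**Step 4: proof of (3).** By analyticity we can choose $\rho^*\in\Omega_V^+$ with $\Pi\ne0$. For every $M$, the tempered distribution
$$\psi=\partial^{(M,\dots,M)}\Pi(\partial)\sigma_\ell^{\otimes V}$$
is non-zero. If $\Pi$ is a monomial, this holds because $\sigma_\ell$ is not a polynomial. In the case of Step 3, it holds because the derivatives of $\sigma_\ell$, and hence their tensor products, are linearly independent.

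The convolution of $\psi$ with the density of $\mathcal N(0,t^*)$ is then a non-zero entire function. Its derivatives at the origin are the numbers $R_\alpha(\sigma_\ell)$ with $\min\alpha\ge M$, so one of them is non-zero. ∎

It remains to deal with the sum over pairings in (3.5). A *frame* is a set $B=\{i,i':i\in\mathbb Z_m\}$ of $2m$ vertices, with the following structure:

- the vertex $o=0$;
- the sets $V=\{i:i\ne0,1\}$ and $V'=\{i':i\ne3,4\}$, with a fixed bijection between them;
- the 4-cycles $C_i=(i,\,i',\,(i+2)',\,(i+1)')$, each with first edge $\{i,i'\}$;
- the pairings $\pi_0=\{\{i,i'\}\}_i$ and $\pi_1=\{\{i,(i+1)'\}\}_i$;
- the graph $D_B=\{\{i,j'\}:j\ne i,i+1\}$.

The cycles $C_i$, the graph $D_B$ and the complete graph on $V$ are pairwise edge-disjoint. After at most three vertices are deleted from $D_B$, any two unprimed vertices still have a common neighbour and every primed vertex still has a neighbour. So $D_B$ is 3-connected, and so is the graph $D_B-o$ obtained by deleting $o$.

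Let $S\supseteq B$, and let $D$ be a graph on $S$ whose edges inside $B$ belong to $D_B$. Define
$$\mathcal L_{\ell,D}=Q\,\prod_{e\in D}\delta_e\,\prod_{i\in\mathbb Z_m}P_{C_i},$$
omitting the last product if $\ell=H$. The factors involve disjoint sets of variables and commute. In particular, $\mathcal L_{\ell,D}$ annihilates $D$-null functions and the functions in Lemma 4.1(1).

Let $\mu\in\mathbb N^S$ be the degree sequence of $D$, increased by $2$ at each primed vertex if $\ell<H$. Its sum $|\mu|$ is even. We abbreviate
$$\langle\phi\rangle(\rho)=G[\partial^\mu\Pi_\rho(\partial_V)\phi](K(\rho)).$$

**Lemma 4.2.** *Let $\ell<H$, let $\pi$ be a pairing of $B$, and let $F=\prod_{e\in\pi}w_e(\rho_e)\,G[\phi]\circ K$. Then*
$$\mathcal L_{\ell,D}F=\begin{cases}\prod_{e\in\pi}(\delta_ew_e)\,\langle\phi\rangle&\text{if }\pi\in\{\pi_0,\pi_1\},\\0&\text{otherwise.}\end{cases}$$
*In particular, $\mathcal L_{\ell,D}F=0$ if $\phi$ omits a vertex that is not isolated in $D$. For every $\ell\le H$,*
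$$\mathcal L_{\ell,D}\big(h_\ell^B\;G[\phi]\circ K\big)=w\,\langle\phi\rangle,\tag{4.3}$$
*where $w>0$ is independent of $\phi$ and depends only on the entries in $\pi_0\cup\pi_1$.*

*Proof.* If $\pi$ misses some $C_i$, then $P_{C_i}F=0$ by (4.1). Otherwise its $m$ edges lie in the $m$ cycles, one in each. Every vertex $i$ is then paired with $i'$ or $(i+1)'$, which forces $\pi=\pi_0$ or $\pi=\pi_1$.

Let $e$ be the edge of $\pi$ in $C_i$, and let $\bar e$ be the opposite edge. By the Leibniz rule and (4.1),
$$P_{C_i}\big(w_e\,G[\phi]\circ K\big)=\pm(\delta_ew_e)\,\delta_{\bar e}(G[\phi]\circ K),$$
with sign $+$ for $\pi_0$ and $-$ for $\pi_1$. Since $m$ is even, the signs multiply to $1$. In both cases the edges $\bar e$ cover each primed vertex twice and no unprimed vertex. The operators $Q$ and $\delta_e$, $e\in D$, do not act on the weights, and the first formula follows.

Thus (4.3) holds for $\ell<H$ with
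$$w=\prod_{e\in\pi_0}\frac{\chi_\ell'}{K'}(\rho_e)+\prod_{e\in\pi_1}\frac{\chi_\ell'}{K'}(\rho_e)>0.$$
For $\ell=H$, the function $h_H^B$ is a positive constant. ∎

We now turn identities between functions $\langle\phi\rangle$ into identities between Hermite coefficients. Fix $\alpha$ with $\min\alpha>\max\mu$ and $R_\alpha(\sigma_\ell)\ne0$, and write $R=R_\alpha$. Let $T=S\setminus(V\cup V')$. For $\mathbf p\in\mathbb N^T$ define
$$\gamma_{\mathbf p}[\phi]=G\big[\partial_T^{\mathbf p}\;\partial_V^\alpha\Pi(\partial_V)\;\partial_{V'}^\alpha\Pi(\partial_{V'})\,\phi\big](t^*\oplus t^*\oplus\mathrm{Id}_T).$$
The covariance is block diagonal, so
$$\gamma_{\mathbf p}[\sigma^{\otimes S}]=R(\sigma)^2\prod_{i\in T}a_{p_i}(\sigma).\tag{4.4}$$
Given $M\ge1$, call $\mathbf p$ *admissible* if
$$|\mathbf p|\text{ is even},\qquad p_o\ge\mu_o,\qquad p_i\ge M\ \ (i\ne o),\qquad2\max_ip_i+M\le|\mathbf p|.$$
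When $S=B$ we have $T=\{0,1,3',4'\}$, and we list the entry $p_o$ first.

**Lemma 4.3.** *There is $M$ such that the following hold for all admissible $\mathbf p,\mathbf p'$.*

1. *If $\langle\phi\rangle=0$ on $\Omega_S^+$, then $\gamma_{\mathbf p}[\phi]=0$.*
2. *Suppose that $w_1\langle\phi_1\rangle+w_2\langle\phi_2\rangle=0$ on $\Omega_S^+$, where $w_1,w_2$ depend only on the entries in $\pi_0\cup\pi_1$ and $w_2>0$. Then $\gamma_{\mathbf p}[\phi_1]\gamma_{\mathbf p'}[\phi_2]=\gamma_{\mathbf p'}[\phi_1]\gamma_{\mathbf p}[\phi_2]$.*

*Proof.* Restrict the identities to $\rho|_V=\rho^*$. We may still apply $\delta_e$ for any edge $e$ that is neither inside $V$ nor in $\pi_0\cup\pi_1$, and doing so does not affect $w_1,w_2$.

Edges inside $V'$ produce the operator $\Pi(\partial_{V'})$. Edges from $V$ to $1$ and from $V'$ to $3'$ raise $\mu$ to $\alpha$ on both $V$ and $V'$. The resulting multi-index $\mathbf p^0$ on $T$ has even sum, and $p^0_o=\mu_o$. Take $M=|\mathbf p^0|$.

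If $\mathbf p$ is admissible, then $\mathbf p-\mathbf p^0$ is non-negative, has even sum, and has no entry exceeding the sum of the others. It is therefore the degree sequence of a loopless multigraph on $T$: repeatedly join two vertices of largest remaining degree. No edge of $\pi_0\cup\pi_1$ lies inside $T$, so we may differentiate along this multigraph.

Let $\Gamma_{\mathbf p}[\phi](t)$ be the Gaussian integral defining $\gamma_{\mathbf p}[\phi]$, taken at a general covariance $t$. In case (1) we have obtained $\Gamma_{\mathbf p}[\phi](K(\rho))=0$. In case (2) we have obtained $w_1\Gamma_{\mathbf p}[\phi_1]+w_2\Gamma_{\mathbf p}[\phi_2]=0$ at $K(\rho)$, and hence
$$\Gamma_{\mathbf p}[\phi_1]\,\Gamma_{\mathbf p'}[\phi_2]=\Gamma_{\mathbf p'}[\phi_1]\,\Gamma_{\mathbf p}[\phi_2]$$
there. The matrices $K(\rho)$ fill a non-empty open subset of the convex set $\{t\in\Omega_S:t|_V=t^*\}$. By analyticity, these identities hold at $t^*\oplus t^*\oplus\mathrm{Id}_T$. ∎

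## 5. Identification of the architecture

In this section $A,\tilde A$ are normalized and satisfy
$$\kappa_1^S=\tilde\kappa_1^S\quad\text{on }\Omega_S^+,\qquad\text{whenever }|S|\le k.\tag{5.1}$$
The case $|S|=2$ gives $K_H=\tilde K_{\tilde H}$.

**Proposition 5.1.** *We have $H=\tilde H$, and $K_\ell=\tilde K_\ell$ and $\beta_\ell=\tilde\beta_\ell$ for all $\ell$. After each $\tilde\sigma_\ell(t)$ is replaced by a suitable $\pm\tilde\sigma_\ell(\pm t)$,*
$$\tilde\sigma_\ell=\sigma_\ell+\eta_\ell$$
*for constants $\eta_\ell$. Moreover $\eta_\ell=0$ if $\ell=H$ or if the even part of $\sigma_\ell$ is constant.*

*Proof.* Let $S=B$ be a frame and fix a layer $\ell$ of $A$. If $\ell=H$, take $D=D_B-o$, with $o$ isolated. If $\ell<H$, add to this graph one edge of $D_B$ at $o$. Thus $\mu_o=0$ in the first case and $\mu_o=1$ in the second.

By (3.4), (3.5) and Lemmas 4.1 and 4.2,
$$\mathcal L_{\ell,D}\,\kappa_1^B=\beta_\ell^{1-m}\,w\,\langle\sigma_\ell^{\otimes B}\rangle.\tag{5.2}$$
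We write $a_p,\tilde a_p$ for the Hermite coefficients of $\sigma_\ell,\tilde\sigma_\ell$.

**Step 1: the depth.** Suppose that $K_{\ell-1}$ is similar to none of $\tilde K_0,\dots,\tilde K_{\tilde H-1}$. Then $\mathcal L_{\ell,D}$ annihilates $\tilde\kappa_1^B$, so (5.2) vanishes. Lemma 4.3 and (4.4) give $a_p^4=0$ for all large $p$, which is impossible.

By symmetry, the lists $(K_j)_{j<H}$ and $(\tilde K_j)_{j<\tilde H}$ represent the same similarity classes. Both are strictly ordered by (2.2). Hence $H=\tilde H$, and $\tilde K_j$ is similar to $K_j$ for every $j$. In particular, $\tilde\chi_j$ is a positive multiple of $\chi_j$.

**Step 2: the intermediate kernels.** Both $K_{\ell-1}$ and $\tilde K_{\ell-1}$ equal $1$ at $1$. Exchanging the architectures if necessary, we can write
$$\tilde K_{\ell-1}=(1-b)K_{\ell-1}+b,\qquad0\le b<1.$$
Put $\tau_z(y)=\tilde\sigma_\ell(\sqrt{1-b}\,y+\sqrt b\,z)$. Then
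$$G[\tilde\sigma_\ell^{\otimes B}]\circ\tilde K_{\ell-1}=G\big[\mathbb E[\tau_N^{\otimes B}]\big]\circ K_{\ell-1}.$$
The non-principal terms of $\tilde\Sigma_\ell^B$ can be rewritten in the same way, and they still omit an index. Thus $\mathcal L_{\ell,D}\tilde\kappa_1^B$ is a positive constant times $w\langle\mathbb E[\tau_N^{\otimes B}]\rangle$. Comparing with (5.2) and using Lemma 4.3, we find $c>0$ such that
$$R(\sigma_\ell)^2\prod_{i\in T}a_{p_i}=c\,\mathbb E\Big[R(\tau_N)^2\prod_{i\in T}a_{p_i}(\tau_N)\Big]\qquad\text{for all admissible }\mathbf p.\tag{5.3}$$

Suppose that $b>0$. Let $u$ be the convolution of $\tilde\sigma_\ell$ with $\mathcal N(0,1-b)$. It is analytic, its derivatives of positive order are bounded, and
$$a_p(\tau_z)=(1-b)^{p/2}u^{(p)}(\sqrt b\,z).$$
Choose $p\ge M$ with $a_p\ne0$, and apply (5.3) to
$$(p,p,p,p),\qquad(p,p,p+1,p+1),\qquad(p+1,p+1,p+1,p+1).$$
This gives equality in the Cauchy–Schwarz inequality for $a_p(\tau_N)^2$ and $a_{p+1}(\tau_N)^2$, with weight $R(\tau_N)^2$. The first of these functions has non-zero norm. The weight is continuous, and so is positive on some interval. On an interval, therefore, $(u^{(p+1)})^2$ is a constant multiple of $(u^{(p)})^2$.

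By analyticity, $u^{(p+1)}$ is a constant multiple of $u^{(p)}$ on $\mathbb R$. Since $u^{(p)}$ is bounded, it is constant. Now (5.3) gives $a_{p'}=0$ for all $p'>p$, a contradiction. Hence $b=0$.

It follows that $K_j=\tilde K_j$ for all $j$, and so $\chi_j=\tilde\chi_j$ and $\varphi_j=\tilde\varphi_j$. In particular $a_p^2=\tilde a_p^2$ for all $p$, and (5.3) becomes
$$\beta_\ell^{1-m}R(\sigma_\ell)^2\prod_{i\in T}a_{p_i}=\tilde\beta_\ell^{1-m}R(\tilde\sigma_\ell)^2\prod_{i\in T}\tilde a_{p_i}.\tag{5.4}$$

**Step 3: the activations.** Taking four equal large indices with non-zero coefficient in (5.4), we get
$$\beta_\ell^{1-m}R(\sigma_\ell)^2=\tilde\beta_\ell^{1-m}R(\tilde\sigma_\ell)^2\ne0.\tag{5.5}$$
Next take $\mathbf p=(p,p',p'',p'')$, with $p''\ge p,p'$ and $a_{p''}\ne0$. This gives
$$a_pa_{p'}=\tilde a_p\tilde a_{p'}\qquad\text{if }p\ge\mu_o,\quad p'\ge M,\quad p\equiv p'\pmod2.$$

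If a parity class contains infinitely many non-zero coefficients, it follows that $\tilde a_p=\varepsilon a_p$ for all $p\ge\mu_o$ in that class, with a single sign $\varepsilon$. Otherwise the corresponding even or odd part of $\sigma_\ell$ is a Lipschitz polynomial, and has at most one non-zero coefficient. In that case $\tilde a_p=\varepsilon a_p$ on the whole class.

The four maps $\tilde\sigma_\ell(t)\mapsto\pm\tilde\sigma_\ell(\pm t)$ change the signs of the even and odd parts independently. We can therefore make both signs positive. Since $\mu_o\le1$, and $\mu_o=0$ for $\ell=H$, the assertions on $\eta_\ell$ follow.

**Step 4: the widths.** The modified architecture is equivalent to $\tilde A$ and normalized, so (5.5) holds for it too. All entries of $\alpha$ are positive, whence $R(\sigma_\ell+\eta_\ell)=R(\sigma_\ell)$. Thus $\beta_\ell=\tilde\beta_\ell$. ∎

The stars cannot always detect $\eta_\ell$: in Example 3.2 they are the same for both architectures. We therefore use two frames, one for layer $\ell$ and one for layer $\ell+1$.

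**Proposition 5.2.** *All the constants $\eta_\ell$ vanish.*

*Proof.* Suppose not, and let $\ell$ be the largest index with $\eta=\eta_\ell\ne0$. Then $\ell<H$, the even part of $\sigma_\ell$ is not constant, and the two architectures agree in all later layers.

Let $S=B\sqcup U$ be the union of two frames, so that $|S|=k$. From now on $o$ is the distinguished vertex of $B$. Put
$$U^+=U\cup\{o\},\qquad D^+=D_U\cup\{\{o,i\}:i\in U\},\qquad D=D_B\cup D^+.$$
The graph $D^+$ is 3-connected on $U^+$. Consider the operator
$$\mathcal L=\mathcal L_{\ell+1,D_B}\,\mathcal L_{\ell,D^+},$$
whose first factor is built on the frame $B$ and whose second is built on $U$. The two factors involve disjoint sets of variables. Let $V_B,V_U$ be the two copies of $V$. Neither contains $o$.

**Step 1: the surviving terms.** By Lemma 3.3, $\kappa_1^S(\rho)$ is the sum over $j$ of the values at layer $j$ of all non-trivial trees, evaluated at $K_{j-1}(\rho)$. In each tree choose a junction and expand as in (3.2). Since $D$ is connected, we may replace the cumulant by the expectation of the product, modulo $D$-null functions.

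Consider a term that is not $D$-null. If $|S_\nu|\ge4$, no edge of $D$ joins $S_\nu\setminus e_\nu$ to $S\setminus S_\nu$, so deleting $e_\nu$ disconnects $D$. As $D_B$ and $D^+$ are 3-connected, this forces $o\in e_\nu$, and $S_\nu$ is $B\cup e_\nu$ or $U\cup e_\nu$. At most one $S_\nu$ contains $o$, and all have even size. Up to relabelling, there are three cases.

(a) Every $S_\nu$ has two elements. The term has type $K_{j-1}$ on both $V_B$ and $V_U$.

(b) $S_1=U\cup e_1$, where $e_1=\{o,u\}$ with $u\in B\setminus\{o\}$, and the other $S_\nu$ are pairs in $B$. The factors other than $F_1$ depend on no edge of $D^+$. Apply Proposition 3.4 to $F_1$ with this graph, using (3.4) at layer $j+1$ if the subtree is trivial. Modulo $D$-null functions, we obtain terms of type $K_{j-1}$ on $V_B$ and of type $K_{j'-1}$ on $V_U$, with $j'\ge j$.

(c) $S_1=B$ and $e_1=\{o,u\}$ with $u\in B$, possibly $u=o$, and the other $S_\nu$ form a pairing of $U$. The factors other than $F_1$ depend on no edge of $D_B-o$. Apply Proposition 3.4 to $F_1$ with this graph. We obtain terms of type $K_{j-1}$ on $V_U$ and of type $K_{j'-1}$ on $V_B$. Here $j'=j$ if the subtree on $B$ is non-trivial. If it is trivial, $j'>j$ is the summation index in (3.4).

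In (b) and (c), the additional derivative in $e_1$ does not change the type. By (2.1), derivatives of Gaussian integrals are Gaussian integrals. The factors produced by the chain rule depend, on $\Omega_S^+$, only on entries in row $o$.

By Lemma 4.1(1), a term can survive $\mathcal L$ only if its type is $K_\ell$ on $V_B$ and $K_{\ell-1}$ on $V_U$. This leaves case (c), with $j=\ell$, a trivial subtree and $j'=\ell+1$. If one of the pairs in $U$ contributes a diagonal entry of $Y^\ell$, then some $i\in U$ is omitted and the term does not depend on $\rho_{oi}$. Thus $\mathcal L\kappa_1^S$ is the result of applying $\mathcal L$ to
$$\beta_\ell^{-m}\,h_\ell^U(\rho)\sum_{u\in B}\frac{\partial\Sigma^B_{\ell+1}}{\partial q_{ou}}(K_\ell(\rho))\;\mathbb E\Big[\sigma_\ell(g_u)\prod_{i\in U^+}\sigma_\ell(g_i)\Big],\tag{5.6}$$
where $g\sim\mathcal N(0,K_{\ell-1}(\rho))$.

**Step 2: factorization.** For $\tilde A$, the only change in (5.6) is that $\sigma_\ell+\eta$ replaces $\sigma_\ell$ in the expectation. Expand in powers of $\eta$. Terms that omit an element of $U^+$ are annihilated by $\mathcal L$. Apart from these, the expectation increases by $\eta\,\mathbb E[\prod_{U^+}\sigma_\ell(g_i)]$ if $u\ne o$, and by twice this amount if $u=o$.

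Set
$$X=2\frac{\partial}{\partial q_{oo}}+\sum_{u\in B\setminus\{o\}}\frac{\partial}{\partial q_{ou}}.$$
By (5.1),
$$0=\mathcal L(\tilde\kappa^S_1-\kappa^S_1)=\eta\,\beta_\ell^{-m}\;\mathcal L_{\ell+1,D_B}\big((X\Sigma_{\ell+1}^B)\circ K_\ell\big)\cdot\mathcal L_{\ell,D^+}\big(h_\ell^U\,G[\sigma_\ell^{\otimes U^+}]\circ K_{\ell-1}\big).$$
Both factors are analytic on the connected set $\Omega_S^+$, so one of them vanishes identically.

**Step 3: the second factor is not zero.** If it were, (4.3) and Lemma 4.3(1), now with $|T|=5$, would give $a_p(\sigma_\ell)^5=0$ for all large even $p$. The even part of $\sigma_\ell$ would be an even Lipschitz polynomial, and hence constant. This was excluded.

**Step 4: the first factor is not zero.** Put $\phi_1=\sigma_{\ell+1}^{\otimes B}$ and $\phi_2=\partial_o\sum_{u\in B}\partial_u\phi_1$. By (2.1), $XG[\phi_1]=G[\phi_2]$.

In each term of $\Sigma^B_{\ell+1}$, the operator $X$ acts either on the Gaussian integral or on the weight of the pair containing $o$. An omitted index stays omitted. By Lemma 4.2, the first factor therefore equals
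$$w_1\langle\phi_1\rangle+w_2\langle\phi_2\rangle,$$
where $w_1,w_2$ depend only on the entries in $\pi_0\cup\pi_1$, and $w_2>0$. If $\ell+1=H$, the weights are constant and $w_1=0$.

Suppose that this factor vanishes, and now write $a_p=a_p(\sigma_{\ell+1})$. Some admissible $\mathbf p'$ has $\gamma_{\mathbf p'}[\phi_1]\neq0$. By Lemma 4.3(2), there is a constant $c$ with $\gamma_{\mathbf p}[\phi_2]=c\,\gamma_{\mathbf p}[\phi_1]$ for all admissible $\mathbf p$.

Take $\mathbf p=(p,p,p',p')$, with $p$ large and $p'\in\{p,p+1\}$, and divide by $R(\sigma_{\ell+1})^2$. We obtain
$$\big(a_{p+2}a_p+a_{p+1}^2+c'a_{p+1}a_p-c\,a_p^2\big)a_{p'}^2+2a_{p+1}a_p\,a_{p'+1}a_{p'}=0.\tag{5.7}$$
The constant $c'$ collects the terms $u\in V_B\cup V_B'$ of $\phi_2$, and does not depend on $p,p'$.

If $a_p=0$, the choice $p'=p+1$ gives $a_{p+1}=0$. Since infinitely many coefficients are non-zero, $a_p\ne0$ for all large $p$. Dividing (5.7) by $a_{p'}^2$ now shows that $a_{p'+1}/a_{p'}$ takes the same value for $p'=p$ and $p'=p+1$.

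So $(a_p)$ is eventually a non-zero geometric sequence, with some ratio $r\ne0$. The function $e^{rt}$ has Hermite coefficients $e^{r^2/2}r^p$. Hence $\sigma_{\ell+1}$ is a non-zero multiple of $e^{rt}$ plus a polynomial, which contradicts the Lipschitz property.

Steps 3 and 4 contradict Step 2. ∎

We can now complete the proof of **Theorem 1.1**. The implications (3)⇒(1)⇒(2) follow from equality in law and the contraction principle.

Assume (2). Rescale the inputs, and correspondingly the argument of the first activation in both networks, so that the sphere has radius $\sqrt d$. Then replace both architectures by equivalent normalized ones.

An open subset of the sphere spans $\mathbb R^d$, so it contains $k$ linearly independent points. Let them be the columns of a matrix $Z$, and put $q_0=Z^\top Z/d$. For every $q$ with unit diagonal near $q_0$, the columns of $Zq_0^{-1/2}q^{1/2}$ lie in the same open subset and have normalized Gram matrix $q$. By Lemma 3.1, $\kappa_1^S=\tilde\kappa_1^S$ on an open subset of $\Omega_S$ whenever $|S|\le k$. Analyticity gives (5.1), and Propositions 5.1 and 5.2 give (3). ∎

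To prove **Corollary 1.2**, choose $\mathcal X_0$ for which (2) fails. Near the origin, the two rate functions are analytic, strictly convex and not identical. A small ball around a point there at which they differ gives the first assertion, by the LDP.

Any minimizer of $I^A_{\mathcal X_0}(z)+\frac12|z-y|^2$ satisfies $|z|\le2|y|$, by comparison with $z=0$. For small $y$ it is therefore unique, and solves $y=z+\nabla I^A_{\mathcal X_0}(z)$. If the two predictions agreed for all small $y$, then the gradients, and hence the rate functions, would agree near $0$. This proves the second assertion. ∎

## Appendix A. Proof of Lemma 3.3

Let $v(\lambda)$ be the maximizer in (3.1), and put $\theta(\lambda)=\nabla_v\Psi_{\ell+1}(\lambda,v(\lambda))$. The maps $\nabla_vJ_\ell$ and $\nabla_\theta\Lambda_\ell$ are inverse to each other, so stationarity gives
$$v=\nabla_\theta\Lambda_\ell(\theta/\beta_\ell\,|\,q),\qquad\partial_{\lambda_i}\Psi_\ell(\lambda,q)=(\partial_{\lambda_i}\Psi_{\ell+1})(\lambda,v).$$
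Also $v(0)=\Phi_\ell(q)$ and $\theta(0)=0$.

For $S\neq\emptyset$, let $v^S,\theta^S$ be the coefficients of $\prod_{i\in S}\lambda_i$ in $v,\theta$. Expand these relations and extract multilinear coefficients. The factor $1/r!$ in Taylor's formula cancels the orderings of $r$ disjoint non-empty sets. For a fixed $i\in S$ we get
$$\begin{aligned}
v^S&=\sum\beta_\ell^{-r}\,\nabla_\theta^{r+1}\Lambda_\ell(0|q)\,[\,\cdot\,,\theta^{S_1},\dots,\theta^{S_r}],\\
\theta^S&=\sum_{\emptyset\ne S_0\subseteq S}\ \sum\nabla^{r+1}\kappa_{\ell+1}^{S_0}(\Phi_\ell(q))\,[\,\cdot\,,v^{S_1},\dots,v^{S_r}],\\
\kappa_\ell^S&=\sum_{i\in S_0\subseteq S}\ \sum\nabla^{r}\kappa_{\ell+1}^{S_0}(\Phi_\ell(q))\,[v^{S_1},\dots,v^{S_r}].
\end{aligned}$$
The unlabelled sums run over unordered partitions $\{S_1,\dots,S_r\}$, of $S$ in the first line and of $S\setminus S_0$ in the other two. Only sets $S_0$ of even size contribute.

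Substitute the first two lines alternately into the third. The process ends, because each use of the second line removes a non-empty block. The resulting terms are indexed by the trees on $S$, rooted at the block containing $i$. The first line chooses the subtrees below a junction, and the second chooses a block and the subtrees below it. Each tree occurs exactly once, with the stated value. ∎

## References

[ABH25] L. Andreis, F. Bassetti, C. Hirsch. *LDP for the covariance process in fully connected Gaussian neural networks.* Preprint, 2025.

[DFS16] A. Daniely, R. Frostig, Y. Singer. *Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity.* NeurIPS, 2016.

[DG20] E. Dyer, G. Gur-Ari. *Asymptotics of wide networks from Feynman diagrams.* ICLR, 2020.

[DHMSS24] M. Demirtas, J. Halverson, A. Maiti, M. D. Schwartz, K. Stoner. *Neural network field theories: non-Gaussianity, actions, and locality.* Mach. Learn.: Sci. Technol. 5, 2024.

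[Fef94] C. Fefferman. *Reconstructing a neural net from its output.* Rev. Mat. Iberoamericana 10, 1994.

[Han22] B. Hanin. *Random fully connected neural networks as perturbatively solvable hierarchies.* arXiv:2204.01058.

[MPPTT26] C. Macci, B. Pacchiarotti, K. Papagiannouli, G. L. Torrisi, D. Trevisan. *Functional large deviations for wide deep neural networks with Gaussian initialization and Lipschitz activations.* arXiv:2601.18276.

[MPT24] C. Macci, B. Pacchiarotti, G. L. Torrisi. *Large and moderate deviations for Gaussian neural networks.* Preprint, 2024.

[Nea96] R. M. Neal. *Bayesian Learning for Neural Networks.* Springer, 1996.

[Pla54] R. L. Plackett. *A reduction formula for normal multivariate integrals.* Biometrika 41, 1954.

[Pri58] R. Price. *A useful theorem for nonlinear devices having Gaussian inputs.* IRE Trans. Inform. Theory 4, 1958.

[PTZ26] K. Papagiannouli, D. Trevisan, G. P. Zito. *Beyond NNGP: large deviations and feature learning in Bayesian neural networks.* arXiv:2602.22925.

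[SAD22] J. B. Simon, S. Anand, M. R. DeWeese. *Reverse engineering the neural tangent kernel.* ICML, 2022; arXiv:2106.03186.

[Sus92] H. J. Sussmann. *Uniqueness of the weights for minimal feedforward nets with a given input-output map.* Neural Networks 5, 1992.

[VB21] V. Vlačić, H. Bölcskei. *Affine symmetries and neural network identifiability.* Adv. Math. 376, 2021; arXiv:2006.11727.

[Vog24] Q. Vogel. *Large deviations of Gaussian neural networks with ReLU activation.* arXiv:2405.16958.

[Yai20] S. Yaida. *Non-Gaussian processes and neural networks at finite widths.* Mathematical and Scientific Machine Learning, 2020.
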